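# The Dimension of the Set of Global Minima of Deep ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the dimension of the set of zero loss parameters of a deep ReLU classifier. Consider generic data in $Q$ classes with generic labels in $\mathbb R^q$, and a sufficiently wide network with $P$ parameters and $H\ge 2\lceil\log_3Q\rceil+4$ hidden layers. The dimension is $P-qQ$ if $Q\le D$, and $P-qQ-1-\lceil\log_3(Q-D)\rceil$ otherwise, where $D$ equals $H$ or $H-1$ according to a convexity condition. In the first case, almost every global minimum collapses the classes one layer at a time. In the second, it is described by a ternary decision tree on its activations.

## 1. Introduction

A network that fits $N$ samples with outputs in $\mathbb R^q$ solves $qN$ equations. One therefore expects its global minima to form a set of codimension $qN$, and this is correct for smooth activations and generic targets (Cooper, 2021).

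ReLU classifiers behave differently. Chen and Ewald (2025) constructed zero loss networks for sequentially linearly separable data, in which each of $Q$ hidden layers sends one whole class to the base point of a cone. The construction works for any number of samples, and its minima come in continuous families. This leaves open how degenerate the global minima are, whether these interpretable minima are the rule or the exception, and what replaces them when there are more classes than layers.

We answer these questions for networks of at least logarithmic depth. Let $H$ be the number of hidden layers. Put $D=H$ if the convex hull of some class contains no point of another class, and $D=H-1$ otherwise. Define

$$\kappa:=\begin{cases}0,&Q\le D,\\ 1+\lceil\log_3(Q-D)\rceil,&Q>D.\end{cases}\tag{1}$$

**Theorem (Theorem 6, informal).** *Consider generic data with at least two points per class, and labels which are generic in $\mathbb R^q$, or linearly independent with $q=Q$. For every architecture, the zero loss set has codimension at least $qQ+\kappa$. Equality holds if $H\ge2\kappa+2$ and the layers are sufficiently wide.*

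For example, with 1000 one-hot labels and 18 hidden layers the codimension is $10^6+8$, whatever the number of samples or the input dimension. The proof also describes the minima.

**Theorem (Theorem 7, informal).** *Suppose equality holds above. If $\kappa=0$, almost every global minimum sends each class to zero at a layer of its own. If $\kappa>0$, then for almost every global minimum and all but $2\kappa$ training points, the label is determined by the layer at which the point is collapsed and at most $\kappa-1$ three-way tests on pairs of neurons.*

In particular, for the data and architecture in the main theorem of Chen and Ewald, their mechanism accounts for almost all global minima.

Both results follow from a statement that involves no data. A *plateau value* of a network is a value it takes on a nonempty open set.

**Theorem (Theorem 2, informal).** *If the parameters of a ReLU network of any width satisfy only $c\ge1$ independent algebraic relations, it has at most $H+3^{c-1}$ plateau values. This bound is attained.*

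The term $H$ comes from the cones: each layer can create one plateau at no cost, by switching off all of its neurons. Any other plateau needs a cancellation among the weights. Given several such plateaus, we find two neurons whose states sort them into three groups. Each group is preserved by a deformation of the weights that destroys some plateau, so it needs fewer relations than the whole family. Conversely, one relation can triple the number of plateaus, because making two vectors parallel makes their sum parallel to both.

These results concern the geometry of the zero loss set. We make no claim about which minima gradient descent selects.

### 1.1 Related Work

The closest result on the **dimension of the set of global minima** is that of Cooper (2021), which does not apply to repeated labels and ReLU activations. Şimşek et al. (2021) described manifolds of minima generated by symmetries. Karhadkar et al. (2024) found high-dimensional sets of minima in most activation regions of mildly overparameterized shallow ReLU networks. Exact answers are known for deep linear networks: Aoyagi (2024) computed the learning coefficient, and Pepin Lehalleur and Rimányi (2024) the codimension. Aoyagi (2025) treats ReLU networks with one hidden layer. We know of no earlier exact formula for deep ReLU classifiers.

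Work on **generic ReLU networks** studies their functional dimension and identifiability (Grigsby et al., 2022b; Grillo and Montúfar, 2026), and their flat cells (Grigsby and Lindsey, 2022; Grigsby et al., 2022a). The case $c=0$ of Theorem 2, that a generic network is flat only where a whole layer is off, is essentially known from this literature. Our contribution is the sharp bound for $c>0$. The deformations we use include the change-of-basis symmetry of linear networks, and our constructions adapt bit extraction (Bartlett et al., 1998).

Collapsing each class to a point is a feature of **neural collapse** (Papyan et al., 2020). Hong and Ling (2024) studied when shallow networks can achieve it. Súkeník et al. (2025) proved approximate collapse for the optima of deep regularized residual networks.

### 1.2 Outline of Paper

Section 2 fixes notation, and Section 3 bounds the number of plateaus. Section 4 gives the dimension formula, and Section 5 describes almost every minimum. Section 6 discusses integer labels, small depth and learning coefficients. The matching construction is in Section 7, and uses an approximation lemma from Appendix A.

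## 2. Setting and Notation

Let $L=H+1$, $d_0=M$ and $d_L=q$. We consider networks

$$x^{(0)}=x,\qquad x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\mathbb R^{d_\ell}\quad(1\le\ell\le H),\qquad f_\theta(x)=x^{(L)}=W_Lx^{(H)}+b_L,$$

where $\sigma$ is the componentwise ReLU and $\theta\in\mathbb R^P$ lists all weights and biases.

The data consists of $Q\ge2$ disjoint finite classes $\mathcal X_j\subset\mathbb R^M$, each with at least two points, and $N$ points in total. The labels $y_j\in\mathbb R^q$ are distinct. We write $X$ and $Y$ for the matrices of data points and labels, and set

$$\mathcal C[\theta]:=\frac12\sum_{j=1}^Q\sum_{x\in\mathcal X_j}|f_\theta(x)-y_j|^2,\qquad \mathcal Z:=\{\theta:\mathcal C[\theta]=0\}.$$

The set $\mathcal Z$ is semialgebraic, so its dimension equals its Hausdorff dimension. "Almost every global minimum" refers to Hausdorff measure of dimension $\dim\mathcal Z$.

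A point $x$ is *truncated* at a hidden layer $\ell$ if $x^{(\ell)}=0$. This is what happens in the backward cones of Chen and Ewald. Points truncated at the same layer have the same output. We call $\theta\in\mathcal Z$ *sequential* if every class has a layer which truncates all of its points.

A class is *exposed* if its convex hull meets no other class. Thus $D=H$ if some class is exposed, and $D=H-1$ otherwise. Set $T(0):=0$ and $T(c):=3^{c-1}$ for $c\ge1$. Then $\kappa$ in (1) is the least $c\ge0$ with $T(c)\ge Q-D$.

The labels are *generic* if the entries of $Y$ are algebraically independent over $\mathbb Q$. The data is *generic* if the entries of $X$ are algebraically independent over $\mathbb Q(Y)$. Both conditions hold outside Lebesgue null sets.

For a countable field $F\subset\mathbb R$, define the *defect*

$$\operatorname{def}_F(\theta):=P-\operatorname{trdeg}_FF(\theta).$$

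It counts the independent algebraic relations over $F$ among the parameters. Recall that $\theta$ lies on an irreducible complex variety of codimension $\operatorname{def}_F(\theta)$, defined over $\overline F$, which is contained in every algebraic set over $F$ that contains $\theta$. There are countably many such varieties, so

$$\dim_{\rm Haus}\{\theta\in\mathbb R^P:\operatorname{def}_F(\theta)\ge c\}\le P-c.\tag{2}$$

## 3. Patterns, Plateaus and Cumulative Parameters

A *pattern* is a list $s=(S_1,\dots,S_H)$ of diagonal matrices with entries in $\{0,1\}$, marking neurons as off or on. We set $S_L=I$. In the pattern of an input, a hidden neuron is on exactly when its preactivation is positive.

We attach cumulative parameters to each pattern by $W_s^{(0)}=I$, $b_s^{(0)}=0$ and

$$W_s^{(\ell)}:=S_\ell W_\ell W_s^{(\ell-1)},\qquad b_s^{(\ell)}:=S_\ell\big(W_\ell b_s^{(\ell-1)}+b_\ell\big).$$

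These are polynomials in $\theta$ with integer coefficients. If $x$ has pattern $s$, then $x^{(\ell)}=W_s^{(\ell)}x+b_s^{(\ell)}$.

**Definition 1.** Fix $\theta$. A pattern $s$ is *flat* if it is the pattern of some input and $W_s^{(L)}=0$. Its *value* is $b_s^{(L)}$, and its *collapse layer* $\ell(s)$ is the least $\ell$ with $W_s^{(\ell)}=0$. It is *live* if no $S_\ell$ is zero.

Every plateau value is the value of a flat pattern, since the inputs with a given pattern form a convex set and there are finitely many patterns.

A *test* consists of two neurons $k\ne k'$ in one hidden layer. It has three outcomes: $k$ is off; $k$ is on and $k'$ is off; both are on.

**Theorem 2.** *Let $c=\operatorname{def}_{\mathbb Q}(\theta)$. The live flat patterns have at most $T(c)$ distinct values. Hence $f_\theta$ has at most $H+T(c)$ plateau values.*

*Moreover, if $c\ge1$, there is a decision tree of tests, of depth at most $c-1$, such that the value of a live flat pattern is determined by its leaf and its collapse layer.*

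For the rest of this section $\theta$ is fixed, and so are the numbers $\ell(s)$. For a set $J$ of live flat patterns, define

$$Z(J):=\{\theta'\in\mathbb C^P: W_s^{(\ell(s))}(\theta')=0\text{ for all }s\in J\}.$$

Let $c(J)$ be the least codimension of an irreducible component of $Z(J)$ through $\theta$. As $Z(J)$ is defined over $\mathbb Q$, we have $0\le c(J)\le c$.

A *move* is a family of maps $g_\alpha:\mathbb C^P\to\mathbb C^P$, jointly polynomial in $\alpha\in\mathbb C$ and the parameters, with $g_0$ the identity.

**Lemma 3.** *Let $J'\subset J$, and let $Z_0$ be a component of $Z(J)$ through $\theta$ of codimension $c(J)$. If a move maps $Z(J')$ into itself and takes some point of $Z_0$ out of $Z_0$, then $c(J')<c(J)$.*

**Proof.** The Zariski closure of $\bigcup_\alpha g_\alpha(Z_0)$ is irreducible, lies in $Z(J')$ and strictly contains $Z_0$. It therefore contains $\theta$ and has larger dimension than $Z_0$. ∎

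We use three moves, associated with neurons $k\neq k'$ of a layer $i$.

- **(R)** Add $\alpha u^T$ to row $k$ of $W_i$, for a fixed vector $u$. If $k$ is off in $s$, no $W_s^{(\ell)}$ changes.
- **(C)** Add $\alpha$ times column $k$ of $W_{i+1}$ to column $k'$. If $k'$ is off in $s$, no $W_s^{(\ell)}$ changes.
- **(S)** Replace $(W_i,W_{i+1})$ by $(EW_i,W_{i+1}E^{-1})$, where $E=I+\alpha e_{k'}e_k^T$ or $E=I-\alpha e_ke_{k'}^T$. If both neurons are on in $s$, then $E$ commutes with $S_i$. So $W_s^{(i)}$ is multiplied by $E$, and no other $W_s^{(\ell)}$ changes.

**Lemma 4.** *Let $J$ be a set of live flat patterns.*

1. *The patterns in $J$ have at most $c(J)$ distinct collapse layers.*
2. *If two of them have the same collapse layer and different values, then some test splits $J$ into parts $J_1,J_2,J_3$ with $c(J_a)<c(J)$ for $a=1,2,3$.*

**Proof.** For the first claim, take $s\in J$ with $\ell=\ell(s)$ maximal. Let $J'$ consist of the patterns in $J$ with smaller collapse layer. Choose a neuron $k$ of layer $\ell$ that is on in $s$, and $u$ with $u^TW_s^{(\ell-1)}\ne0$ at $\theta$. Move (R) preserves $Z(J')$, whose equations do not involve $W_\ell$, and takes $\theta$ out of $Z(J)$. Hence $c(J')<c(J)$, and the claim follows by induction.

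For the second claim, fix $Z_0$ as in Lemma 3. Let $s,s'\in J$ have collapse layer $\ell$ and different values, and let $x,x'$ be inputs with these patterns. Some neuron $r$ of layer $\ell$ has different outputs at $x$ and $x'$. It is on in at least one of the patterns, say $s$. Consider the polynomial row vectors

$$\varphi:=e_r^TW_\ell W_s^{(\ell-1)},\qquad \varphi':=e_r^TW_\ell W_{s'}^{(\ell-1)}.$$

The first is a row of $W_s^{(\ell)}$, so it vanishes on $Z_0$.

**Case 1: $\varphi'$ does not vanish identically on $Z_0$.** Then $r$ is off in $s'$, so $\ell\le H$. Take $k=r$, and let $k'$ be a neuron of layer $\ell$ that is on in $s'$.

- For $J_1$, where $k$ is off, apply (R) to row $k$, with $u^TW_s^{(\ell-1)}\neq0$ at $\theta$. This makes $W_s^{(\ell)}$ nonzero.
- For $J_2$, where $k'$ is off, apply (R) to row $k'$, with $u^TW_{s'}^{(\ell-1)}\ne0$ at $\theta$. This makes $W_{s'}^{(\ell)}$ nonzero.
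- For $J_3$, where both are on, apply (S) with $E=I+\alpha e_{k'}e_k^T$ at a point of $Z_0$ where $\varphi'\ne0$. Row $k'$ of $W_{s'}^{(\ell)}$ becomes $\alpha\varphi'$.

In each case Lemma 3 applies.

**Case 2: both $\varphi$ and $\varphi'$ vanish on $Z_0$.** From here on the roles of $s$ and $s'$ are symmetric, and all quantities are evaluated at $\theta$. For $1\le i<\ell$, put

$$\gamma_i^T:=e_r^TW_\ell S_{\ell-1}W_{\ell-1}\cdots S_{i+1}W_{i+1},$$

so that $\gamma_{\ell-1}^T=e_r^TW_\ell$. Define $\gamma_i'$ in the same way from $s'$.

Since $\varphi=0$, the preactivation of $r$ at $x$ is $e_r^Tb_\ell+\sum_{i<\ell}\gamma_i^TS_ib_i$, and similarly at $x'$. These two numbers differ, so there is a largest $i<\ell$ with $S_i\gamma_i\ne S_i'\gamma_i'$.

Let $\beta=e_r$ if $i=\ell-1$, and $\beta=S_{i+1}\gamma_{i+1}=S'_{i+1}\gamma'_{i+1}$ otherwise. Then $\gamma_i=\gamma_i'=W_{i+1}^T\beta$, and

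$$\varphi=\beta^TW_{i+1}S_iW_iW_s^{(i-1)},\qquad \varphi'=\beta^TW_{i+1}S_i'W_iW_{s'}^{(i-1)}.\tag{3}$$

These formulas remain valid when only $W_i$ and $W_{i+1}$ are changed.

There is a neuron $k$ of layer $i$ with $\zeta:=e_k^T\gamma_i\ne0$ which is on in exactly one of the patterns, say $s$. As $i<\ell$, we can choose $u$ with $u^TW_s^{(i-1)}\ne0$, and a nonzero row $v^T=e_{k'}^TW_{s'}^{(i)}$. The neuron $k'$ is on in $s'$, so $k'\ne k$. We read off the effect of the moves from (3).

- For $J_1$, move (R) changes $\varphi$ to $\alpha\zeta\,u^TW_s^{(i-1)}$.
- For $J_2$, move (C) changes $\varphi'$ to $\alpha\zeta v^T$.
- For $J_3$, move (S) with $E=I-\alpha e_ke_{k'}^T$ consists of (C) and a change in row $k$ of $W_i$. Since $k$ is off in $s'$, it also changes $\varphi'$ to $\alpha\zeta v^T$.

Each move takes $\theta$ out of $Z_0$, and Lemma 3 applies. ∎

**Proof of Theorem 2.** By Lemma 4(1), $c(J)\ge1$ whenever $J$ is nonempty. So there are no live flat patterns if $c=0$.

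For $c\ge1$, start with the set of all live flat patterns, and split by Lemma 4(2) for as long as possible. A nonempty node $J$ at depth $t$ satisfies $1\le c(J)\le c-t$, so the tree has depth at most $c-1$.

In a leaf, the collapse layer determines the value. By Lemma 4(1), a leaf at depth $t$ therefore has at most $c-t\le3^{c-t-1}$ values. The sum of $3^{-t}$ over the leaves is at most one, which gives at most $3^{c-1}$ values in total.

Finally, flat patterns with $S_\ell=0$ share one value for each $\ell\le H$. ∎

## 4. Generic Data and the Dimension Formula

The lower bound on $\dim\mathcal Z$ needs no genericity. It holds for arbitrary disjoint compact classes, with $D$ and $\kappa$ defined as before, and with $\mathcal Z$ the set of networks that fit every point exactly.

**Proposition 5.** *For disjoint compact classes there is a number $d_*$, at most $N$ for finite data, with the following property. If*

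$$H\ge2\kappa+2,\qquad d_1\ge d_*,\qquad d_2,\dots,d_H\ge Q+4,\tag{4}$$

*then for any labels in $\mathbb R^q$, the set $\mathcal Z$ contains a smooth manifold of codimension $qQ+\kappa$.*

The proof is in Section 7. If finite classes lie in fixed disjoint compact sets with the same value of $D$, we may use the $d_*$ of those sets. The architecture then does not grow with $N$, so the underparameterized regime is included.

**Theorem 6.** *Let the data be generic.*

1. *For every architecture, $\dim\mathcal Z\le P-e-\kappa$, where $e=\operatorname{trdeg}_{\mathbb Q}\mathbb Q(Y)$.*
2. *Suppose the labels are generic, or that $q=Q$ and they are linearly independent. Then*
$$\dim\mathcal Z\le P-qQ-\kappa\tag{5}$$
*for every architecture, with equality under (4).*

**Proof.** Let $F=\mathbb Q(X,Y)$ and $\theta\in\mathcal Z$. Put

$$c_1:=\operatorname{def}_{\mathbb Q}(\theta),\qquad c_2:=NM-\operatorname{trdeg}_{\mathbb Q(\theta)}\mathbb Q(X,\theta).$$

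Each label is an output of the network, so $F(\theta)=\mathbb Q(X,\theta)$. Computing the transcendence degree of this field in two ways gives

$$\operatorname{def}_F(\theta)=e+c_1+c_2.\tag{6}$$

Choose two distinct points $x_j,x_j'$ in each class. If no class is exposed, choose $x_j$ so that it is not truncated at layer 1. This is possible because the set $\{x:x^{(1)}=0\}$ is convex: if it contained $\mathcal X_j$, it would also contain a point with another label.

Call $j$ *good* if the $2M$ coordinates of $x_j,x_j'$ are algebraically independent over $\mathbb Q(\theta)$. At most $c_2$ classes fail to be good.

For a good class, let $s,s'$ be the patterns of its two points. The equation

$$W_s^{(L)}x_j+b_s^{(L)}=W_{s'}^{(L)}x_j'+b_{s'}^{(L)}$$

has coefficients in $\mathbb Q(\theta)$, so $W_s^{(L)}=0$. Thus $s$ is flat with value $y_j$.

If $s$ is not live, then $x_j$ is truncated at one of $D$ possible layers, and no two classes share such a layer. By Theorem 2, $s$ is live for at most $T(c_1)$ good classes. Since $T(c+1)\ge T(c)+1$,

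$$Q\le D+T(c_1)+c_2\le D+T(c_1+c_2).$$

Therefore $c_1+c_2\ge\kappa$, and the first claim follows from (6) and (2).

For generic labels $e=qQ$, which gives (5). For linearly independent labels, choose $G\in GL(Q,\mathbb R)$ such that the entries of $GY$ are algebraically independent over $\mathbb Q(X)$. Multiplying $(W_L,b_L)$ by $G$ is a linear isomorphism between the zero loss sets for $Y$ and $GY$, so (5) holds here too. Equality follows from Proposition 5. ∎

## 5. Sequential Minima and Decision Trees

A sequential minimum needs a separate layer for each class, and only an exposed class can use the first layer. So none exists when $Q>D$. The next result describes both sides of this threshold.

**Theorem 7.** *In the setting of Theorem 6(2), suppose equality holds in (5). Then almost every $\theta\in\mathcal Z$ has the following form.*

1. *If $Q\le D$, then $\theta$ is sequential.*
2. *If $Q>D$, then all but at most $2\kappa$ training points have flat patterns. There is a decision tree of tests, of depth at most $\lceil\log_3(Q-D)\rceil$, such that each of these points is either truncated at a layer which determines its label, or has its label determined by its leaf and collapse layer.*

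**Proof.** Multiplying the last layer by an invertible matrix affects neither conclusion, so we may assume the labels are generic. By (2) and (6), almost every $\theta\in\mathcal Z$ has $c_1+c_2=\kappa$.

In each class choose a base point, with a flat pattern if possible. Every other point whose pattern is not flat satisfies a nontrivial linear equation over the field generated by $\theta$ and the base points. There are at most $c_2$ such points. A base point fails to be flat only if the rest of its class does too. Hence at most $2c_2$ points are not flat. As $c_1\le\kappa$, the second claim follows from Theorem 2.

Now let $\kappa=0$. Every training point has a flat pattern, and by Theorem 2 none of these is live. Take $x,x'$ in the same class, with patterns $s,s'$, and let $\ell,\ell'$ be the last layers at which they are truncated.

Suppose $\ell'<\ell$. Then the polynomial $b_{s'}^{(L)}$ involves $b_{\ell'+1}$, because $S_i'\ne0$ for all $i>\ell'$. The polynomial $b_s^{(L)}$ does not, because $S_\ell=0$. The two agree at $\theta$, which contradicts $c_1=0$. By symmetry $\ell=\ell'$, so the whole class is truncated at one layer. ∎

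**Remark 8.** The main theorem of Chen and Ewald (2025) uses $Q$ hidden layers of width $M$, and its first class is exposed, so $\kappa=0$. In their construction each class can be placed in the interior of its backward cone, and the resulting features are affinely independent. Both properties survive small changes of the hidden layers, after which the last layer must solve $Q^2$ independent linear equations. Equality thus holds in (5). For generic sequentially linearly separable data with at least two points per class, almost every global minimum of their architecture is therefore sequential.

## 6. Additional Remarks

In the constructions of this section and the next, the first layer is wide enough for Lemma 10. Unused neurons have zero weights and bias $-1$, so they stay off under small perturbations.

### 6.1 Integer Labels

For labels with arithmetic structure, the logarithm becomes the leading term. Let $q=1$, let the labels lie in $\{0,\dots,2^B-1\}$, and assume $H\ge B+2$ and $d_2,\dots,d_H\ge4$. For generic data,

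$$\kappa\le P-\dim\mathcal Z\le20B+5.$$

The lower bound is Theorem 6(1). For the upper bound, let one neuron of layer 2 compute a number $t$ within $\frac18$ of $y_j+\frac12$ on class $j$, and copy it up to layer $H-B$. Starting from $a=0$, use one layer for each $i=B-1,\dots,0$, with neurons

$$\sigma(t),\qquad \sigma(a+1),\qquad\sigma(t-2^i+\tfrac14),\qquad\sigma(t-2^i).$$

Four times the difference of the last two is the $i$-th binary digit $\epsilon_i$ of the label. The updated quantities $t-2^i\epsilon_i$ and $a+2^i\epsilon_i$ are affine in these four neurons. The output is the final value of $a$.

Fix the weights and biases of this circuit, of which there are at most $20B+5$. All other parameters can then vary in an open set.

In particular, for the labels $0,\dots,Q-1$ and $\lceil\log_2Q\rceil+2\le H\le Q/2$, the codimension is $\Theta(\log Q)$.

### 6.2 Small Depth

We do not know the exact dimension when $H<2\kappa+2$. However, if $H\ge4$ and $d_2,\dots,d_H\ge Q$, the codimension in Theorem 6(2) lies between $qQ+\kappa$ and $qQ+k(k-1)$, where $k=\lceil\log_2Q\rceil$.

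To see this, let layer 2 have neurons $u_1,\dots,u_k$ whose preactivations are within $\frac14$ of a different sign vector on each class. Let layer 3 compute $\sigma(1-2u_i)$. This sends the classes to distinct vertices of a cube. They stay collapsed under perturbation, provided the $k(k-1)$ off-diagonal weights remain zero.

Each vertex is linearly separable from the others, so every later layer can give each class a neuron of its own. The last layer then imposes $qQ$ independent equations.

### 6.3 Learning Coefficient

Assume (4), and let $V(\varepsilon)$ be the volume of $\{\mathcal C\le\varepsilon^2\}$ within a sufficiently large ball. The outputs are locally Lipschitz in $\theta$, so a tube around the manifold of Proposition 5 gives $V(\varepsilon)\gtrsim\varepsilon^{qQ+\kappa}$.

In the other direction, pick $x_j\in\mathcal X_j$ and push the volume forward under $\theta\mapsto(f_\theta(x_j))_{j\le Q}$. Lebesgue's differentiation theorem gives $V(\varepsilon)\lesssim\varepsilon^{qQ}$ for almost all labels.

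For such labels, the learning coefficient (Watanabe, 2009) lies between $qQ/2$ and $(qQ+\kappa)/2$. Its exact value for $\kappa>0$ remains open.

## 7. Proof of Proposition 5

We first build a circuit in which each relation triples the number of plateaus.

**Lemma 9.** *For every $m\ge0$ there is a ReLU circuit with scalar input and $2m+1$ layers, of widths $6,2,\dots,6,2,1$, together with $3^m$ compact intervals of positive length in $(0,\infty)$, such that the following hold.*

1. *On these intervals no preactivation vanishes, and each layer has a neuron that is on.*
2. *The circuit maps the intervals to distinct positive integers.*
3. *Its parameters lie on a smooth manifold of codimension $m+1$, all of whose circuits are constant on each interval.*

**Proof.** The circuit updates a state $(t,a)$ in $m$ blocks of two layers. Initially $t$ is the input and $a=0$. For small $\eta>0$, the first layer of a block computes

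$$\sigma(2-t),\ \ \sigma(2-t+\eta),\ \ \sigma(2-t+\eta a),\qquad \sigma(t-1),\ \ \sigma(t-1+\eta),\ \ \sigma(t-1+\eta a).$$

Suppose $\eta\max(1,|a|)<\operatorname{dist}(t,\{1,2\})$. Then the first three neurons are on exactly when $t<2$, and the last three exactly when $t>1$. The preactivations in each triple span the functions $1,t,a$. The second layer can therefore be given the preactivations

$$\mathbf 1_{t<2}\,(3t,\,4a+1)+\mathbf 1_{t>1}\,(3t-6,\,4a+2)=\begin{cases}(3t,\ 4a+1),&t<1,\\(6t-6,\ 8a+3),&1<t<2,\\(3t-6,\ 4a+2),&t>2.\end{cases}$$

After the $m$ blocks, one neuron computes $\sigma(a+1)$.

The three inverse branches in $t$ map $(0,3)$ into $(0,1)$, $(1,2)$ and $(2,3)$. So each of the $3^m$ sequences of branches is followed by an input whose orbit stays in $(0,3)$. The updated $a$ is a positive integer whose residue modulo 4 identifies the branch, and hence the previous $a$. The final values are therefore distinct. Taking $\eta$ small for these finitely many orbits, and small intervals around their inputs, proves the first two claims.

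Now let the parameters vary. Write $U_i,V_i$ for the two weight matrices of block $i$, and $w$ for the weights of the last neuron. Let $\Pi,\Pi'$ be the coordinate projections onto the two triples. Define $v_0=1$ and

$$v_i:=V_i\Pi U_iv_{i-1},\qquad v_i':=V_i\Pi'U_iv_{i-1}.$$

At the original parameters, $v_i=v_i'=3^ie_1$ for $i\ge1$. Impose the $m+1$ relations

$$\det(v_i,v_i')=0\quad(1\le i\le m),\qquad w^Tv_m=0.\tag{7}$$

The $i$-th relation involves only the first $i$ blocks, and its derivative in the $(2,4)$ entry of $V_i$ is $3^{2i-1}$. The last has derivative $v_m\neq0$ in $w$. Thus (7) locally defines a manifold of codimension $m+1$.

Near the original parameters, the patterns on the intervals do not change. Block $i$ maps the direction $v_{i-1}$ to $v_i$, $v_i+v_i'$ or $v_i'$, and by (7) all three are multiples of $v_i$. The derivative of the output on each interval is then a multiple of $w^Tv_m=0$. ∎

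**Proof of Proposition 5.** Assign $\min(Q,D)$ classes to the consecutive layers $H-D+1,H-D+2,\dots$, one class per layer. If $D=H$, assign an exposed class to layer 1. We call these classes *assigned*, and each will be truncated at its layer.

If $Q>D$, we call the other $Q-D$ classes *coded*. Put $m=\kappa-1$, so that $Q-D\le3^m$, and give each coded class its own interval from Lemma 9.

In every layer $\ell\ge2$, each assigned class other than the one assigned to $\ell$ will have a *flag*. This is a neuron whose preactivation is positive on that class and negative on all others. Coded classes, if there are any, are carried by separate *main* neurons.

**Layers 1 and 2.** Take layer 1 from Lemma 10. If $D=H$, take its preactivations negative on the class assigned to it. The lemma provides the flags of layer 2.

If there are coded classes, the lemma also provides one main neuron which maps each of them into the interior of its interval, and has negative preactivation on all assigned classes. The accuracy needed can be chosen in terms of $Q$ alone, and this fixes $d_*$.

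**The main neurons.** In layers $3,\dots,2m+3$, the main neurons form the circuit of Lemma 9. Its output $z$ takes distinct integer values $z_j$ on the coded classes. We copy $z$ up to layer $H-1$, which is possible since $H\ge2m+4$. Layer $H$ has one main neuron $\sigma(z-z_j+\frac12)$ for each coded class.

For $\ell\ge3$, every main neuron of layer $\ell$ also receives a large negative weight from the flag, in layer $\ell-1$, of the class assigned to $\ell$. This makes its preactivation negative on that class and changes nothing on the others.

**The flags.** Suppose layer $\ell-1\ge2$ has been built. If a class has a flag $u$ there, use $\sigma(u-\eta)$ as its next flag. If it was truncated there, use $\sigma(\eta-\sum_kx_k^{(\ell-1)})$.

Every other point has a flag or a main neuron on in layer $\ell-1$. So, by compactness, both formulas give flags for small $\eta>0$. Each layer from the second onward uses at most $Q+4$ neurons.

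**Conclusion of proof.** Each class is mapped by the hidden layers to a single vector $h_j$. At most one of these is zero, and the others are linearly independent. Indeed, the flags force the coefficients of the assigned classes in any linear relation to vanish, and the main neurons form an invertible triangular matrix on the coded classes. Hence $h_1,\dots,h_Q$ are affinely independent.

Now perturb all hidden parameters slightly, subject only to the $\kappa$ relations (7), or to none if $\kappa=0$. The sign conditions above are strict, so each assigned class is still truncated at its layer. Each coded class still enters its interval, and only main neurons are on for it in layers $2,\dots,2m+3$. By Lemma 9 it is still collapsed to a point.

The vectors $h_j$ remain affinely independent, so

$$W_Lh_j+b_L=y_j,\qquad j=1,\dots,Q,$$

are $qQ$ independent linear equations on the last layer. The solutions form a semialgebraic subset of $\mathcal Z$ of codimension $qQ+\kappa$, which contains a smooth manifold of that codimension. ∎

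This also shows that Theorem 2 is sharp for $H\ge2c+2$. Take $H+3^{c-1}$ disjoint balls as classes, a generic point of the above family of hidden parameters, and a generic last layer. The defect is at most $c$, and each ball gives a different plateau value.

## Appendix A. Approximation by the First Layer

We use Helgason's support theorem (Helgason, 1999, Chapter I, §2). It states that if $g$ is continuous with compact support, $C$ is compact and convex, and $g$ integrates to zero over every hyperplane disjoint from $C$, then $g=0$ outside $C$. In dimension one this is immediate.

**Lemma 10.** *Given disjoint compact classes and $\varepsilon>0$, there is a ReLU layer such that the indicator of each class is within $\varepsilon$ of an affine function of $x^{(1)}$, uniformly on the union of the classes. If $\mathcal X_1$ is exposed, all preactivations can be taken negative on $\mathcal X_1$. For finite data, $N$ neurons suffice.*

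**Proof.** If $\mathcal X_1$ is exposed, let $C$ be its convex hull and $K$ the union of the other classes. Otherwise let $K$ be the union of all classes, and $C$ a point outside $K$. Since the indicators sum to one, it suffices to show that the functions

$$\sigma(\langle\omega,x\rangle-t),\qquad|\omega|=1,\quad t>\max_{z\in C}\langle\omega,z\rangle,$$

span a dense subspace of the continuous functions on $K$.

Let $\nu$ be a finite signed measure on $K$ which annihilates them. Differentiating twice in $t$ shows that the image of $\nu$ under $\langle\omega,\cdot\rangle$ vanishes beyond $\max_{z\in C}\langle\omega,z\rangle$.

Mollify $\nu$ at scale $\delta$. The resulting function integrates to zero over every hyperplane that misses the closed $\delta$-neighborhood of $C$, so it is supported in that neighborhood. Letting $\delta\to0$ shows that $\nu$ is supported in $C$, and thus $\nu=0$. Density follows from the Hahn–Banach theorem.

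For finite data, the span consists of all functions on $K$, and we select a basis. ∎
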